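# Self-Tuning Feedback Solicitation for On-Thing Inference with Minimax-Optimal Modified Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application that selects one of $M$ deep neural networks (DNNs) per session learns its user's Quality of Experience (QoE) only by asking, and each question costs $\lambda$. Bai, Chen, Ren and Xu measure such a system by its *m-regret*, the lost QoE plus the solicitation cost. They state an $\mathcal O(T^{2/3})$ bound for a fixed survey schedule, which hides a factor linear in the effective dimension. We design a scheme that finds out by itself how many ratings a user requires. For every bounded QoE pattern and every context sequence fixed in advance, its m-regret is at most a universal constant times $\sqrt{TB}+((1+\lambda)MD)^{1/3}T^{2/3}$. Here $B$ and $D$ are the approximation error and the dimension of the best kernel model in hindsight, and the scheme knows none of $B$, $D$ and $T$. For fixed $M$ and $\lambda\ge1/16$, we prove a lower bound that matches up to a constant for every star-shaped kernel. The minimax m-regret is $\Theta((d\log T)^{1/3}T^{2/3})$ for linear patterns and $\Theta(T^{(4d-2)/(5d-2)})$ for the ReLU neural tangent kernel in dimension $d$.

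## I. Introduction

An Internet-of-Things device can store several DNNs that trade accuracy against delay and energy. Which one serves the user best depends on the user and the circumstances. Bai, Chen, Ren and Xu [1] treat this choice as a contextual bandit problem. They learn the QoE pattern with NeuralUCB [2] and survey the user in $T^{2/3}$ of the $T$ sessions. Their main theorem states that this feedback solicitation scheme (FSS) has m-regret $\mathcal O(T^{2/3})$. This paper determines the best possible m-regret and attains it without knowing how complicated the user is.

### A. Motivations

*1) Hidden dimension factor.* The regret bound of NeuralUCB is $\tilde{\mathcal O}((\tilde d+S\sqrt{\tilde d})\sqrt T)$. Here $\tilde d$ is the effective dimension of the neural tangent kernel (NTK), and $S$ is a known bound on the norm of the QoE pattern [2]. The argument of [1] inherits the factor $\tilde d+S\sqrt{\tilde d}$, so its conclusion is vacuous once $\tilde d\ge T^{1/3}$.

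*2) Unequal users.* A complicated user should be surveyed more often than a simple one, and the developer does not know which user is which. Better prediction cannot compensate: we show that every scheme limited to $\mathcal O(T^{2/3})$ surveys is polynomially suboptimal for the NTK.

*3) Irregular contexts.* Usage scenarios drift and recur. A fixed schedule can miss all informative sessions, so the theorem of [1] needs an additional assumption on the contexts (Proposition 1).

### B. Challenges and Contributions

The **first** challenge is to discover that the survey budget is too small, using only that budget. The **second** is that the predictor and the contexts keep changing while this is tested. The **third** is to lose only a constant factor in the search over budgets and models. The contributions are the following.

1) We design a self-tuning scheme, FSS-ST, and prove an oracle inequality for its m-regret (Theorem 1). It requires no realizability, norm bound, context distribution or horizon, and the ratings need only have bounded variance. In the setting of [1], it replaces $\tilde d$ by $(M\tilde d)^{1/3}$ and removes $S$ from the $T^{2/3}$ term.

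2) For fixed $M$, we determine the minimax m-regret of every star-shaped kernel up to a constant (Theorem 2). FSS-ST attains it simultaneously for all such kernels on its list, without knowing the radius of the class.

3) We compute the rates for linear, Sobolev and neural tangent kernels (Corollary 2). We also show that some power of $M$ must appear in any such oracle inequality (Proposition 2).

Section II reviews earlier work. Section III builds the QoE predictor, Section IV the solicitation scheme, and Section V the lower bounds. Section VI concludes, and the longer proofs are in the appendices.

## II. Related Works

**Paid Feedback.** Random queries with importance weights come from label-efficient prediction [3]. The exponent $2/3$ for paid observations is established in [4], and in [5] when only the played action can be observed. Efroni et al. [6] treat linear bandits under a given query budget. Baudry et al. [7] obtain $\tilde{\mathcal O}((\lambda Md)^{1/3}T^{2/3})$ for a known linear model and a known context distribution, allowing adversarial losses. The work [8] studies adversarial contextual bandits with paid observations, free observation budgets and function approximation. Schur et al. [9] introduce a cost-adjusted information gain for stochastic bandits. To our knowledge, earlier schemes do not match the optimal m-regret when the complexity of the reward function is unknown.

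**Model Selection.** The closest idea is due to Foster, Krishnamurthy and Luo [10], building on [11]: the misfit of a model inside a $d$-dimensional one can be detected with about $\sqrt d$ samples. They obtain regret $\tilde{\mathcal O}((Md)^{1/3}T^{2/3})$ for unknown $d$, with i.i.d. contexts and an eigenvalue condition (see also [12]). Their learner receives a free reward in every round, and their test selects a model. Our test selects the number of ratings to buy, on an arbitrary context sequence. It is a betting test with a learned witness, as in [13], and uses Catoni's polynomial $1+x+x^2/2$ [14]. Our aggregation rule is a variant of [15], and Lemma 1 rests on a block form of the ridge regression identity in [16].

**Lower Bounds.** With free feedback, Li, Wang and Zhou [17] showed that contexts of growing length force a logarithmic factor in linear bandits. Our general construction extends that idea to kernels and paid feedback. Ma and Scarlett [18] give a lower bound for general kernels with free feedback and no contexts, tight up to logarithms. Bump constructions for kernel bandits appear in [19], and spherical harmonics are used to bound the NTK information gain in [20].

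## III. Customization of On-Thing Inference

### A. System Overview

*1) Sessions.* There are $M\ge2$ candidate DNNs. At the start of session $t$, the application sees a context $x_{t,m}$ and a baseline prediction $b_{t,m}\in[0,1]$ for each DNN $m$. The baseline may come from the pre-trained predictor of [1], or may be constant. The application selects a DNN $m_t$. It observes the rating $r_{t,m_t}$ only if it solicits it, in which case we set $Q_t=1$ (otherwise $Q_t=0$).

The rating $r_{t,m}$ has mean $\mu_{t,m}\in[0,1]$ and variance at most one. Ratings of different sessions are independent. Contexts, baselines and means are arbitrary but fixed in advance, as the contexts are in [2]. Exogenous random contexts are covered by conditioning. The m-regret is
$$
\tilde R_T=\mathbb E\sum_{t=1}^T\Big(\max_m\mu_{t,m}-\mu_{t,m_t}+\lambda Q_t\Big).
$$
We write $\nu=\mu-b$ and $\Lambda=(1+\lambda)M$. Dropping the index $m$ gives a vector in $\mathbb R^M$. Logarithms are natural, and $C,c>0$ are universal constants unless stated otherwise.

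*2) Candidate models.* The developer supplies a finite or infinite list of positive semidefinite kernels $k_1,k_2,\dots$ with $k_i(x,x)\le1$. Their reproducing kernel Hilbert spaces (RKHSs) are $\mathcal H_i$. One example is the normalized tangent kernel of a QoE predicting network of any width. Let $K_i$ be the Gram matrix of the $TM$ contexts, and define
$$
B_T(i,\rho)=\min_{g\in\mathcal H_i}\Big\{\sum_{t\le T}\|\nu_t-g(x_t)\|^2+\rho\|g\|^2\Big\},
$$
$$
D_T(i,\rho)=\log\det(I+K_i/\rho)+\log(1+TM/\rho)+i .
$$

### B. Learning QoE Predictors

*1) Ridge experts.* Take a finite set of sessions with Gram matrix $K$, and let $\rho>0$. Its *ridge matrix* $H$ is strictly block lower triangular, with block row
$$
H_{t,<t}=K_{t,<t}(K_{<t,<t}+\rho I)^{-1}.
$$
Thus $(Hy)_t$ is the kernel ridge prediction for session $t$ from the labels $y$ of earlier sessions.

**Lemma 1 (Ridge matrix).** *Let $\rho\ge M$ and $\Gamma=\log\det(I+K/\rho)$. Then $\|H\|_{\rm op}^2\le6$ and $\|H\|_F^2\le2\Gamma$. For every $g$ in the RKHS,*
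$$
\|(I-H)\nu\|^2\le2\sum_t\|\nu_t-g(x_t)\|^2+2\rho\|g\|^2 .
$$

*Proof.* Appendix A.

Let $n$ be a power of two. An *expert* is a pair $j=(i,l)$ with $i\le n$ and $0\le l\le\log_2n$. It uses the kernel $k_i$ and
$$
\rho_j=nM2^{-l},\qquad \pi_j=\frac1{i(i+1)(l+1)(l+2)},\qquad \ell_j=\log\frac1{\pi_j}.
$$
The weights $\pi_j$ sum to at most one.

> **Algorithm 1: Predictor$(n,p)$**, for $0<p\le1/M$.
>
> Start with $\omega_j=\pi_j$. Let $H^j$ be expert $j$'s ridge matrix on all sessions of this run. In session $t$:
>
> 1. Let $f^j_t$ be $b_t+(H^jy)_t$ clipped to $[0,1]^M$. Predict $f_t=\sum_j\omega_jf_t^j/\sum_j\omega_j$. Set $y_t=0$.
> 2. With probability $Mp$, declare a *training session*. Select a uniformly random DNN $m$, solicit its rating $r$, and set $y_{t,m}=(r-b_{t,m})/p$.
> 3. In a training session, put $\delta_j=(f^j_{t,m}-f_{t,m})/6$ and $X_j=\delta_j(r-f_{t,m})$. Multiply $\omega_j$ by $\exp(X_j-X_j^2/2-2\delta_j^2)$.

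Unrated contexts stay in the regression with label zero. This makes $H^j$ nonrandom and gives $\mathbb Ey=\nu$.

*2) Performance guarantee.*

**Lemma 2 (Prediction error).** *Run Algorithm 1 on a fixed interval of sessions. Let $j=(i,l)$ be an expert with log-determinant $\Gamma_j$ on that interval, and let $g\in\mathcal H_i$. Then*
$$
\mathbb E\sum_t\|\mu_t-f_t\|^2\le2\sum_t\|\nu_t-g(x_t)\|^2+2\rho_j\|g\|^2+\frac{4\Gamma_j+12\ell_j}{p}.
$$

*Proof.* Appendix A.

For a given rate $p$, the predictor therefore competes with the best model. The best $p$ depends on that unknown model, and choosing it is the remaining task.

## IV. Feedback Solicitation

### A. Fixed Schedules

**Proposition 1.** *If a scheme solicits in a deterministic set of $N$ sessions, its m-regret is at least $(T-N)/4$ on some one-dimensional linear instance.*

*Proof.* Let $b\equiv1/2$ and $\mu=(1\pm x)/2$. All contexts are $0$, except that DNN 1 has context $1$ in the unscheduled sessions. The observed ratings do not depend on the sign. Averaged over the sign, every unscheduled session loses $1/4$. ∎

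This applies to both schedules of [1]. The proofs there apply the NeuralUCB bound to contexts whose ratings were never collected.

### B. Self-Tuning Scheme with Unknown Time Horizon

FSS-ST starts at a low solicitation rate and uses a second stream of surveys to audit its predictor. It doubles the rate when the audit finds too much prediction error.

> **Algorithm 2: FSS-ST.**
>
> For $n=1,2,4,\dots$, the sessions $n,\dots,2n-1$ form an epoch. Each epoch runs stages $s=0,1,\dots$ with
> $$\epsilon_s=2^s(\Lambda/n)^{1/3},\qquad p=p_s=\epsilon_s/\Lambda .$$
> If $\epsilon_s>1$, the stage is *idle*: select DNN 1 without surveys until the epoch ends.
>
> Otherwise start a fresh Predictor$(n,p)$. Set $U^{j,\alpha}=0$ for all experts $j$ and all $\alpha\in\{1/2,1/4,\dots,1/n\}$. Call the non-training sessions *service sessions*, and let $\bar H^j$ be the ridge matrix on the service sessions of this stage. In each service session $t$:
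>
> 1. Form the witnesses $w_t^j=b_t+(\bar H^jz)_t-f_t$. Set $z_t=\hat e_t=0$.
> 2. With probability $Mp$, select a uniformly random DNN $m$, solicit $r$, and set $z_{t,m}=(r-b_{t,m})/p$ and $\hat e_{t,m}=(r-f_{t,m})/p$. Otherwise select $\arg\max_mf_{t,m}$ without a survey.
> 3. With $X_t=p\alpha\langle w_t^j,\hat e_t\rangle$, add $X_t-X_t^2/2-2p\alpha^2\|w^j_t\|^2$ to $U^{j,\alpha}$.
> 4. If $\sum_{j,\alpha}\pi_j\alpha\exp(U^{j,\alpha})\ge\exp(8^s)$, raise an *alarm* and begin stage $s+1$ in the next session.

For one kernel with $P$ features, the scheme maintains $\mathcal O(\log T)$ recursive least-squares fits, each costing $\mathcal O(MP^2)$ operations per session.

**Theorem 1 (m-regret of FSS-ST).** *There is a universal constant $C$ such that, for every instance, every $\lambda\ge0$ and every $T\ge1$,*
$$
\tilde R_T\le C\inf_{i}\ \inf_{\rho\ge M\log(eT)}\Big\{\sqrt{T\,B_T(i,\rho)}+\big((1+\lambda)M\,D_T(i,\rho)\big)^{1/3}T^{2/3}\Big\}.
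$$

*Proof.* Appendix B.

The idea is as follows. Suppose the right model has dimension $D$, so that the target loss per session is $\eta=(\Lambda D/n)^{1/3}$. In an early stage its witness has total variance about $D/p_s$, far too much for prediction. Yet the noise in the witness is almost orthogonal to the error of $f$. The alarm therefore comes when the squared error is about
$$
\sqrt{n\epsilon_s^2\cdot D/p_s}=n\eta^2\sqrt{\epsilon_s/\eta}.
$$
These errors form a geometric series, and the slack in the series absorbs the logarithms.

For comparison with [1], take $\rho=M\log(eT)$ in Theorem 1.

**Corollary 1.** *Let $k_1$ be the normalized NTK and $\tilde d=\log\det(I+K_1)/\log(1+TM)$. If $\nu$ agrees on the contexts with a function of norm at most $S$, then*
$$
\tilde R_T\le C\Big(S\sqrt{MT\log(eT)}+\big(\Lambda(1+\tilde d)\log(1+TM)\big)^{1/3}T^{2/3}\Big).
$$

For fixed $M,\lambda,S$, this is sublinear whenever $\tilde d\log T=o(T)$.

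## V. Optimality of the Scheme

Let $\mathcal C(k,S)$ be the class of instances in which $\nu_{t,m}=g(x_{t,m})$ for some $g$ with $\|g\|_k\le S$. Call a kernel with feature map $\phi$ *star-shaped* if $\sup_xk(x,x)=1$ and $a\phi(x)$ is the feature of some context for every $x$ and $a\in[0,1]$. On the unit ball, this covers the linear kernel and the normalized tangent kernels of bias-free ReLU networks of any depth and width.

Let $\gamma_T(\rho)$ be the supremum of $\log\det(I+K/\rho)$ over all choices of $T$ contexts, and put
$$
\Psi_T(k,S)=\inf_{0<\rho\le T}\Big\{S\sqrt{T\rho}+\big(\lambda\gamma_T(\rho)\big)^{1/3}T^{2/3}\Big\}.
$$

**Theorem 2 (Minimax m-regret).** *Let $k$ be star-shaped, $\lambda\ge1/16$, $0<S\le1/2$ and $T\ge\lambda/S^3$.*

*(a) Every scheme, even one that knows $k$, $S$ and $T$, has $\tilde R_T\ge c\,\Psi_T(k,S)$ on some instance in $\mathcal C(k,S)$ with Gaussian noise.*

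*(b) If $k=k_i$, FSS-ST has $\tilde R_T\le C\,(M(M+i))^{1/3}\,\Psi_T(k,S)$ on all of $\mathcal C(k,S)$.*

*Proof.* Appendix C.

The range of $\lambda$ includes the value $0.13$ used in the experiments of [1]. We next evaluate the rates.

**Corollary 2.** *Fix $M$, $\lambda\ge1/16$ and $S=1/2$. FSS-ST attains the following minimax rates whenever the kernel has a fixed position on its list.*

*(a) For the linear kernel on the unit ball of $\mathbb R^d$ and $T\ge\max\{d^3,8\lambda,2\}$, the rate is $\Theta((d\log T)^{1/3}T^{2/3})$, uniformly in $d$.*

*(b) Fix a dot-product kernel on the sphere $\mathbb S^{d-1}$, $d\ge3$, whose eigenvalue at harmonic degree $l$ is of order $(1+l)^{-2\beta}$, where $2\beta>d-1$. The rate is $\Theta(T^{1-\beta/(3\beta+d-1)})$, even if $b\equiv1/2$. Any scheme limited to $\mathcal O(T^{2/3})$ expected solicitations has worst-case m-regret $\Omega(T^{1-2\beta/(6\beta+3d-3)})$.*

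*(c) For the ReLU NTK of depth at least three, the two exponents in (b) are $(4d-2)/(5d-2)$ and $(5d-3)/(6d-3)$.*

*Proof.* Appendix D.

The baseline can be viewed as one more coordinate of the context. Hence (a) rules out $\mathcal O(T^{2/3})$ even for linear QoE patterns.

Finally, the power of $M$ in Theorem 1 cannot be replaced by a polylogarithm.

**Proposition 2.** *Let $\lambda=1$, $M\ge16$ and $k_1(x,x')=\mathbf 1\{x=x'\}$. Suppose that, for some $A\ge1$, a scheme satisfies*
$$
\tilde R_T\le A\big(\sqrt{TB_T(1,\rho)}+D_T(1,\rho)^{1/3}T^{2/3}\big)
$$
*for all instances, all $T$ and all $\rho\ge M\log(eT)$. Then $A\ge cM^{1/9}/(\log M)^{2/9}$.*

*Proof.* Appendix E.

## VI. Conclusion

A solicitation scheme can learn its own survey budget. For a fixed number of DNNs and a cost $\lambda\ge1/16$, FSS-ST is within a constant factor of the minimax scheme that knows the QoE model class. It uses ridge regression on tangent features in place of network training, so the results are not guarantees for NeuralUCB itself. We do not treat contexts that react to past selections, or the sharp dependence on $\lambda$ as $\lambda\to0$. The best exponent of $M$ in Theorem 1 lies between $1/9$ and $1/3$ and is not determined here.

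## Appendix A: Proofs of Lemmas 1 and 2

Three elementary facts are used throughout.

**(F1)** For real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$, use $x-x^2/2\le\log(1+x)$. For $x<0$, use $e^x\le1+x+x^2/2$.

**(F2)** Suppose at most one DNN is rated, each with probability $p$. For a fixed $f\in[0,1]^M$, consider the vector with entries $\mathbf 1\{m\text{ is rated}\}(r_{t,m}-f_m)/p$. It has mean $\mu_t-f$ and second-moment matrix at most $(2/p)I$.

**(F3)** The quantity $\log\det(I+K)$ is monotone and subadditive in the collection of contexts. For $h\ge1$, $\log\det(I+hK)\le h\log\det(I+K)$.

*Proof of Lemma 1.* Put $A=I+K/\rho$. Block elimination gives
$$
(I-H)A(I-H)^\top=\Delta,
$$
where $\Delta$ is block diagonal and its blocks are the successive Schur complements of $A$. Since $A\succeq I$ and $A_{tt}\preceq(1+M/\rho)I$, we have $I\preceq\Delta\preceq2I$. Also $\log\det\Delta=\Gamma$.

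From $(I-H)(I-H)^\top\preceq\Delta$ we get $\|H\|_{\rm op}\le1+\sqrt2<\sqrt6$. Take traces, using $\operatorname{tr}H=0$ and $x-1\le2\log x$ on $[1,2]$. This gives $\|H\|_F^2\le\operatorname{tr}(\Delta-I)\le2\Gamma$.

Finally, $A^{-1}=(I-H)^\top\Delta^{-1}(I-H)$, so $\|(I-H)\nu\|^2\le2\nu^\top A^{-1}\nu$. The number $\nu^\top A^{-1}\nu$ is the minimum over $g$ of the ridge objective $\sum_t\|\nu_t-g(x_t)\|^2+\rho\|g\|^2$. ∎

*Proof of Lemma 2.* The vectors $y_t$ are independent, and clipping cannot increase the error. By (F2),
$$
\mathbb E\sum_t\|\mu_t-f^j_t\|^2\le\|(I-H^j)\nu\|^2+\frac2p\|H^j\|_F^2. \tag{1}
$$

Condition on the past and on DNN $m$ being rated in session $t$. Put $u=\mu_{t,m}-f_{t,m}$. Since $\mathbb EX_j^2\le2\delta_j^2$ and $|\delta_ju|\le1/6$, (F1) gives
$$
\mathbb E e^{X_j-X_j^2/2}\le1+\delta_ju+\delta_j^2\le(1+\delta_ju)e^{2\delta_j^2}.
$$
The definition of $f_t$ gives $\sum_j\omega_j\delta_j=0$. Hence $\sum_j\omega_j$ is a supermartingale, and Jensen's inequality shows that each final weight satisfies $\mathbb E\log\omega_j\le0$.

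Under the same conditioning, the expected increment of $\log\omega_j$ is at least
$$
\delta_ju-3\delta_j^2=\tfrac1{12}\big[(\mu_{t,m}-f_{t,m})^2-(\mu_{t,m}-f^j_{t,m})^2\big].
$$
Each DNN is rated with probability $p$, so
$$
0\ge-\ell_j+\frac p{12}\,\mathbb E\sum_t\big(\|\mu_t-f_t\|^2-\|\mu_t-f_t^j\|^2\big).
$$
Combine this with (1) and Lemma 1. ∎

## Appendix B: Proof of Theorem 1

Fix an epoch with $n\le T$, and let $\bar t=\min\{2n-1,T\}$. Consider a non-idle stage $s$ and condition on the history before it starts. For the analysis, continue this stage up to $\bar t$ with its alarms ignored. The real stage ends at the first alarm, or at $\bar t$ if there is none. Call that time $\sigma$.

Put $e_t=\mu_t-f_t$ and $\tau_s=n\epsilon_s^2=8^s/p$. Let $\mathcal E_t$ be the sum of $\|e_{t'}\|^2$ over the stage's service sessions $t'\le t$.

In the next two proofs we also condition on which sessions up to $\bar t$ are training sessions, and on the selections and ratings in them. The service sessions, the matrices $\bar H^j$ and the vectors $e_t$ are then nonrandom. The pairs $(z_t,\hat e_t)$ are independent across service sessions, have means $(\nu_t,e_t)$, and obey (F2).

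**Lemma 3 (False alarms).** *The probability of an alarm by time $\bar t$ is at most $8^{-s}+\mathbb E\mathcal E_{\bar t}/(2\tau_s)$.*

*Proof.* The witness $w_t=w_t^j$ depends only on earlier audit labels. Given those labels,
$$
\mathbb EX_t=p\alpha\langle w_t,e_t\rangle\le\frac p4\|e_t\|^2+p\alpha^2\|w_t\|^2,\qquad \tfrac12\mathbb EX_t^2\le p\alpha^2\|w_t\|^2. \tag{2}
$$
By (F1), the process $\exp(-p\mathcal E_t/4)\sum_{j,\alpha}\pi_j\alpha\exp(U_t^{j,\alpha})$ is a nonnegative supermartingale with initial value at most one.

If $\mathcal E_{\bar t}\le2\tau_s$, an alarm forces this process to reach $\exp(8^s/2)$. By Ville's inequality, that has probability at most $\exp(-8^s/2)\le8^{-s}$. Now average over the training data and apply Markov's inequality to $\mathcal E_{\bar t}$. ∎

**Lemma 4 (Timely alarms).** *Fix an expert $j=(i,l)$ and $g\in\mathcal H_i$. Let $\Gamma$ bound the expert's log-determinant on sessions $n,\dots,\bar t$. Let $\mathcal B_t$ be the sum of $\|\nu_{t'}-g(x_{t'})\|^2$ over the stage's service sessions $t'\le t$. Put*
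$$
Y=\big(\mathcal E_\sigma-8\mathcal B_\sigma-8\rho_j\|g\|^2\big)_+,\qquad a=8^s+\ell_j+\log(1+\Gamma),\qquad\kappa=\sqrt{a(a+\Gamma)}.
$$
*Then $\mathbb E\sqrt Y\le C\sqrt{\kappa/p}$.*

*Proof.* Fix $q\ge\kappa\ge1$. Let $t_q$ be the first service session with
$$
\mathcal E_t-8\mathcal B_t-8\rho_j\|g\|^2\ge q/p .
$$
This time is nonrandom under our conditioning. The increments of $\mathcal E_t$ are at most $M\le1/p$. Therefore $Y>2q/p$ is possible only if $t_q$ exists and no alarm occurs by $t_q$.

Assume that $t_q$ exists, and stack all vectors over the service sessions up to $t_q$. Write
$$
H=\bar H^j,\qquad N=\|e\|^2,\qquad u=(I-H)\nu,\qquad \xi=z-\nu,\qquad G=1+\Gamma/q .
$$
Then $q\le pN\le n$. Lemma 1 and the definition of $t_q$ give $\|u\|^2\le N/4$. The witness is $w=e-u+H\xi$, so
$$
\mathbb E\|w\|^2\le\tfrac94N+4\Gamma/p\le4NG .
$$
Since $\langle e-u,e\rangle\ge N/2$, for each $\alpha$ we have
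$$
U_{t_q}^{j,\alpha}\ge p\alpha\,(N/2+Z_1+Z_2-Z_3),
$$
where
$$
Z_1=\langle\xi,H^\top e\rangle,\qquad Z_2=\langle w,\hat e-e\rangle,\qquad Z_3=\frac1{2p\alpha}\sum_tX_t^2+2\alpha\|w\|^2 .
$$

We bound these three terms separately.

- The vector $H^\top e$ is nonrandom, so Lemma 1 gives $\mathbb EZ_1^2\le12N/p$.
- The term $Z_2$ is a sum of martingale differences, so $\mathbb EZ_2^2\le(2/p)\mathbb E\|w\|^2\le8NG/p$.
- The term $Z_3$ is nonnegative, and (2) gives $\mathbb EZ_3\le3\alpha\mathbb E\|w\|^2\le12\alpha NG$.

By the inequalities of Chebyshev and Markov, $|Z_1|$, $|Z_2|$ and $Z_3$ are all at most $N/8$, except with probability $CG(1/q+\alpha)$. When they are, $U^{j,\alpha}_{t_q}\ge\alpha q/8$.

Put $\alpha_0=8(a+\log q)/q$. If $\alpha_0\le1/2$, let $\alpha$ be the least power of two that is at least $\alpha_0$. It belongs to the grid because $\alpha\ge1/q\ge1/n$. Moreover,
$$
\alpha q/8\ge a+\log q\ge8^s+\log\frac1{\pi_j\alpha},
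$$
so a score of this size triggers the alarm. It follows that
$$
\mathbb P(Y>2q/p)\le C\,\frac{a+\log q}{q}\Big(1+\frac\Gamma q\Big).
$$
This inequality is trivial if $\alpha_0>1/2$.

Now set $q=h\kappa$ with $h\ge1$. We have $\log\kappa\le\log a+\log(1+\Gamma)\le2a$ and $(a/\kappa)(1+\Gamma/\kappa)\le2$. Hence
$$
\mathbb P(Y>2h\kappa/p)\le C(1+\log h)/h .
$$
The right side is integrable against $dh/\sqrt h$ on $[1,\infty)$, which proves the lemma. ∎

*Proof of Theorem 1.* Fix $i$ and $\rho\ge M\log(eT)$. Write $B=B_T(i,\rho)$ and $D=D_T(i,\rho)$, and let $g$ attain $B$. For the epoch under consideration, put
$$
\eta=\max\big\{\sqrt{B/n},\ (\Lambda D/n)^{1/3}\big\}.
$$
We show that the epoch contributes at most $Cn\eta$. Summing over the powers of two $n\le T$ then proves the theorem.

**Step 1: Cost of a session.** A session in stage $s$ is solicited with probability at most $2Mp_s$, and then costs at most $1+\lambda$. Solicited sessions thus contribute at most $2\epsilon_s$ per session in expectation. A greedy session loses at most $\sqrt2\|e_t\|$.

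No session has expected cost above $3$, so we may assume $\eta<1$. Then $i\le D<n$, so the kernel $k_i$ is in use. Also $\epsilon_0\le\eta$, because $D\ge1$.

**Step 2: Comparison experts.** For $h\ge1$, let $j(h)=(i,l)$ have the largest grid value $\rho_{j(h)}\le\max\{M,\rho/h\}$. There are two cases.

- If $\rho/h<2nM$, then $\rho_{j(h)}\ge\rho/(2h)$, and so $2^l\le2hTM/\rho$.
- Otherwise $l=0$, and the expert's log-determinant on the epoch is at most $\operatorname{tr}K/(nM)\le1$.

By (F3) and the definition of $D$, both cases give
$$
\Gamma_{j(h)}\le2hD,\qquad \ell_{j(h)}\le C\log(ehD). \tag{3}
$$

**Step 3: Stages with $\epsilon_s>\eta$.** For a non-idle stage, Lemma 2 with the expert $j(1)$ gives
$$
\mathbb E\mathcal E_{\bar t}\le2B+CD/p_s\le Cn\eta^2 .
$$
Since $8^{-s}=(\epsilon_0/\epsilon_s)^3$, Lemma 3 bounds its alarm probability by $C(\eta/\epsilon_s)^2$. The first stage with $\epsilon_s>\eta$ has $\epsilon_s\le2\eta$. Hence every such stage is reached with probability at most $C(\eta/\epsilon_s)^2$.

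Given that it is reached, its expected cost is at most $2n\epsilon_s+\sqrt{2n\,\mathbb E\mathcal E_{\bar t}}\le Cn\epsilon_s$. An idle stage costs at most $n\le n\epsilon_s$. These stages therefore contribute at most $C\sum_{s:\epsilon_s>\eta}n\eta^2/\epsilon_s\le Cn\eta$.

**Step 4: Stages with $\epsilon_s\le\eta$.** Their solicited sessions contribute at most $2n\eta$. Put $v_s=\eta/\epsilon_s\ge1$, so that $D\le n\eta^3/\Lambda=8^sv_s^3$. Apply Lemma 4 with the expert $j_s=j(v_s^{1/4})$. By (3), we can take
$$
\Gamma=2\cdot8^sv_s^{13/4},\qquad a\le C\,8^sv_s^{1/4},\qquad \kappa/p_s\le C\tau_sv_s^{7/4}=Cn\eta^2v_s^{-1/4}.
$$
Let $Y_s$ be the variable of Lemma 4, set to zero if stage $s$ is not reached. The $v_s$ are geometric, so $\sum_s\mathbb E\sqrt{Y_s}\le C\sqrt n\,\eta$.

There are at most $1+\frac13\log_2n\le\log(eT)$ of these stages. Therefore
$$
\sum_s\rho_{j_s}\le M\log(eT)+\rho\sum_sv_s^{-1/4}\le C\rho .
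$$
The stages occupy disjoint sets of sessions, so their total squared error in service sessions is at most
$$
8\sum_{t\le T}\|\nu_t-g(x_t)\|^2+C\rho\|g\|^2+\sum_sY_s\le CB+\sum_sY_s .
$$
By Cauchy–Schwarz, their greedy sessions lose at most $\sqrt{2n}\,\big(\sqrt{CB}+\sum_s\sqrt{Y_s}\big)$. The expectation of this is at most $Cn\eta$. ∎

## Appendix C: Proof of Theorem 2

Let $\Phi$ be the standard normal distribution function, and put $\delta=\Phi(-6)/15$.

**Lemma 5.** *Let $1\le L\le T$ be an integer, $0<S\le1/2$, $\epsilon>0$ and $v=\delta S^2/L$. Suppose some context has feature $0$. Suppose also that there are contexts with features $\phi_1,\dots,\phi_L$ of norm at most one such that*
$$
\langle\phi_l,A_{l-1}^{-1}\phi_l\rangle=\epsilon^2\quad(1\le l\le L),\qquad\text{where } A_l=v^{-1}I+\epsilon^{-2}\sum_{l'\le l}\phi_{l'}\phi_{l'}^\top. \tag{4}
$$
*Then every scheme has an instance in $\mathcal C(k,S)$ on which, in expectation, it either solicits at least $\delta L/(20\epsilon^2)$ times or loses at least $\delta\epsilon T/2$ in QoE. If the $\phi_l$ are orthogonal, this instance has $b\equiv1/2$.*

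*Proof.* **Step 1: A random instance.** Draw $g\sim\mathcal N(0,vI)$ in the span of the $\phi_l$. Let $\zeta_l$ be $\langle g,\phi_l\rangle$ plus independent $\mathcal N(0,\epsilon^2)$ noise, and put $g_l=\mathbb E[g\mid\zeta_1,\dots,\zeta_l]$.

Use $L$ consecutive blocks of $\lfloor T/L\rfloor$ sessions, which cover at least $T/2$ sessions. In block $l$, DNN 1 has feature $\phi_l$ and baseline $1/2$. The other DNNs have feature $0$ and baseline $1/2+\langle g_{l-1},\phi_l\rangle$, which equals $1/2$ in the orthogonal case. In leftover sessions, all features are $0$ and all baselines are $1/2$. The rating noise is standard normal. The whole instance is drawn before the interaction starts.

By (4), the advantage of DNN 1 in block $l$ is
$$
G_l=\langle g-g_{l-1},\phi_l\rangle\sim\mathcal N(0,\epsilon^2).
$$
The sequence $g_0,\dots,g_L,g$ is a martingale with $\mathbb E\|g\|^2\le\delta S^2$. By Doob's inequality, all its terms have norm at most $S$ with probability at least $1-\delta$. The instance then belongs to $\mathcal C(k,S)$, and we call it *admissible*.

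**Step 2: Few ratings leave much variance.** Extend the scheme arbitrarily to inadmissible inputs. Truncate it so that it solicits at most $L/(20\epsilon^2)$ times, acting arbitrarily once a request is refused. Let $N_l$ count its ratings of DNN 1 in block $l$, and put
$$
P_l=A_l+\sum_{l'\le l}N_{l'}\phi_{l'}\phi_{l'}^\top,\qquad u_l=\epsilon^{-2}\langle\phi_l,P_{l-1}^{-1}\phi_l\rangle\le1 .
$$
The matrix determinant lemma gives, on every sample path,
$$
L\log2=\log\det(vA_L)\le\log\det(vP_L)=\sum_l\log(1+u_l+u_l\epsilon^2N_l)\le\sum_l(u_l+\epsilon^2N_l).
$$

For a session $t$ in block $l$, condition on the scheme's randomness, its earlier ratings and $\zeta_1,\dots,\zeta_{l-1}$. These determine its choice. Ratings of the other DNNs add no information about $g$. Thus $G_l$ is conditionally Gaussian, and its variance $s_t^2$ satisfies
$$
1\ge\frac{s_t^2}{\epsilon^2}\ge\frac{u_l}{1+u_l\epsilon^2N_l}\ge u_l-\epsilon^2N_l .
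$$
Since $\sum_l\epsilon^2N_l\le L/20$, the average of $s_t^2/\epsilon^2$ over the block sessions is at least $\log2-0.1>0.59$. So at least a fraction $0.45$ of them have $s_t\ge\epsilon/2$.

**Step 3: Variance causes loss.** The conditional mean of $G_l$ has second moment at most $\epsilon^2$. It exceeds $2\epsilon$ in absolute value with probability at most $1/4$. Hence, in a uniformly random block session, with probability at least $1/5$ this mean lies in $[-2\epsilon,2\epsilon]$ and $s_t\ge\epsilon/2$.

In that case, each of the events $G_l\ge\epsilon$ and $G_l\le-\epsilon$ has conditional probability at least $\Phi(-6)$. The truncated scheme therefore loses at least $\epsilon$ in the random session with probability at least $3\delta$. With probability at least $2\delta$, this happens on an admissible instance.

The original scheme agrees with the truncated one unless it exceeds the budget. So one of the following events has probability at least $\delta$:

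- the instance is admissible and the original scheme exceeds the budget;
- the instance is admissible and the original scheme loses at least $\epsilon$ in the random session.

Averaging over admissible instances proves the lemma. ∎

*Proof of Theorem 2(a).* Repeating one context, and bounding the log-determinant by the trace, give
$$
\log(1+T/\rho)\le\gamma_T(\rho)\le T/\rho. \tag{5}
$$
By (F3), $\gamma_T$ is continuous. At $\rho=T$, the first term in $\Psi_T$ is at least the second, because $T\ge\lambda/S^3$. For small $\rho$ the order is reversed. Choose $\rho\le T$ at which the terms are equal.

Write $\gamma=\gamma_T(\rho)$ and $\eta=S\sqrt{\rho/T}\le1/2$. Then $\lambda\gamma=T\eta^3$ and $\Psi_T\le2T\eta$. Set
$$
L=\lceil\gamma/2\rceil,\qquad\epsilon^2=\delta\eta^2/2,\qquad v=\delta S^2/L .
$$
Since $\lambda\ge1/16$, we have $\gamma\le2T$ and hence $L\le T$.

Build a sequence satisfying (4) one term at a time. If some feature has $\langle\phi,A_{l-1}^{-1}\phi\rangle\ge\epsilon^2$, shrink it until equality holds. This is possible because $k$ is star-shaped.

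Suppose the construction stops after $l<L$ terms. For any $T$ features, let $\Sigma$ be the sum of their outer products. Then
$$
\log\det(I+\Sigma/\rho)\le\log\det(vA_l+\Sigma/\rho)\le l\log2+\frac{T\epsilon^2}{v\rho}\le(L-1)\log2+\frac L2 .
$$
If $L=1$, the right side is less than $\log2\le\gamma$. If $L\ge2$, it is less than $2(L-1)<\gamma$. Both contradict the definition of $\gamma$.

So Lemma 5 applies and gives $\tilde R_T\ge c\min\{\lambda L/\epsilon^2,\ T\epsilon\}$. Both terms are at least a constant times $T\eta$. ∎

*Proof of Theorem 2(b).* Given $\rho\le T$, apply Theorem 1 at $\rho'=\rho+M\log(eT)$. We have $B_T(i,\rho')\le\rho'S^2$. By (F3) and (5),
$$
D_T(i,\rho')\le2M\gamma_T(\rho)+i\le C(M+i)\gamma_T(\rho).
$$
Also $1+\lambda\le17\lambda$. Finally, the extra term $S\sqrt{MT\log(eT)}$ is at most $C\sqrt M(\lambda\gamma_T(\rho))^{1/3}T^{2/3}$. ∎

## Appendix D: Proof of Corollary 2

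Constants here may depend on the quantities fixed in the corollary.

*(a)* Concavity gives $\gamma_T(\rho)\le d\log(1+T/(d\rho))$. Cycling through a basis attains at least half of this value. Taking $\rho=1$ bounds $\Psi_T$ from above as claimed.

For the lower bound, if $\rho\le T^{17/18}/d$, then $\gamma_T(\rho)\ge cd\log T$. Otherwise, since $d\le T^{1/3}$,
$$
\sqrt{T\rho}\ge T^{35/36}d^{-1/2}\ge T^{1/36}d^{1/3}T^{2/3}.
$$
In both cases the expression defining $\Psi_T$ is at least $c(d\log T)^{1/3}T^{2/3}$. Apply Theorem 2.

*(b) Upper bound.* Let $\sigma_l$ be the eigenvalue at degree $l$, and let $n_l\le C(1+l)^{d-2}$ be its multiplicity. The feature coordinates are $\sqrt{\sigma_l}\,Y_{l,j}(x)$, where the spherical harmonics satisfy $\sum_jY_{l,j}(x)^2=n_l$. For $\rho\le T$, the inequalities of Hadamard and Jensen give
$$
\log\det(I+K/\rho)\le\sum_ln_l\log(1+TM\sigma_l/\rho)\le C(T/\rho)^{(d-1)/(2\beta)} .
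$$
The last step compares the sum with a multiple of $\int_0^\infty x^{d-2}\log(1+x^{-2\beta})\,dx$, which is finite. For large $T$, apply Theorem 1 with $\rho=T^{1-2\beta/(3\beta+d-1)}\ge T^{1/3}$ and $B_T\le\rho S^2$.

*Lower bounds.* For small $r$, choose $L+1$ disjoint spherical caps of radius $r$, with $L\asymp r^{-(d-1)}$. On the first $L$ caps, place rescaled copies $\psi_l$ of a smooth bump that equals one at its center.

Let $F=\sum_la_l\psi_l$, fix an integer $q\ge\beta/2$, and let $\Delta_{\mathbb S}$ be the spherical Laplacian. The supports are disjoint, so
$$
\|F\|_{L^2}^2\le Cr^{d-1}\|a\|^2,\qquad\|(1-\Delta_{\mathbb S})^qF\|_{L^2}^2\le Cr^{d-1-4q}\|a\|^2 .
$$
Hölder's inequality on the harmonic coefficients gives $\|F\|_k\le W\|a\|$, where $W^2=Cr^{d-1-2\beta}\ge1$.

The kernel $k'$ with features $(\psi_l(x)/W)_{l\le L}$ therefore satisfies $\mathcal C(k',S)\subseteq\mathcal C(k,S)$. The first $L$ centers have orthogonal features of norm $1/W$, and the last center has feature $0$. Thus (4) holds with $\epsilon^2=v/W^2\asymp r^{2\beta}$.

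By Lemma 5, every scheme either solicits $\Omega(r^{-(2\beta+d-1)})$ times or loses $\Omega(Tr^\beta)$ on some instance with $b\equiv1/2$. Taking $r=T^{-1/(3\beta+d-1)}$ gives the minimax bound. For a scheme limited to $\mathcal O(T^{2/3})$ solicitations, take $r=c\,T^{-2/(6\beta+3d-3)}$ with $c$ small enough to exclude the first alternative. In both cases $L\le T$ for large $T$.

*(c)* Corollary 3 of [21] states that the eigenvalues of the ReLU NTK of depth at least three are asymptotic to a positive constant times $l^{-d}$, with the constant depending on the parity of $l$. This kernel is a power series in $\langle x,x'\rangle$ with nonnegative coefficients. The power $q$ contributes to degree $l$ exactly when $q\ge l$ and $q-l$ is even. Hence $\sigma_{l+2}>0$ implies $\sigma_l>0$, so all eigenvalues are positive. Part (b) applies with $\beta=d/2$. ∎

## Appendix E: Proof of Proposition 2

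We may assume $A\le M$. Take $T$ large, $x_{t,m}=m$, $b\equiv1/2$ and standard normal noise.

First let $\mu\equiv1/2$. At $\rho=TM$ we have $B_T=0$ and $D_T\le3$, so the scheme makes at most $2AT^{2/3}$ solicitations in expectation. By Markov's inequality over the DNNs, some DNN is, in expectation, rated at most $8AT^{2/3}/M$ times and selected at most $4T/M\le T/4$ times.

Raise the mean of this DNN by $\eta=(M/(32AT^{2/3}))^{1/2}$. The Kullback–Leibler divergence from the first law of the history to the second is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The improved DNN is therefore selected at most $T/2$ times in expectation, and $\tilde R_T\ge T\eta/2$.

Apply the assumed bound to this instance at $\rho=T/(16A^2)$. There $B_T\le\rho\eta^2$, so $A\sqrt{TB_T}\le T\eta/4$. Also $D_T\le CM\log M$. Hence
$$
\sqrt{M/A}\le CA(M\log M)^{1/3},
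$$
which rearranges to the claim. ∎
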